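# Fragmented Consensus Regions of Discrete-Time Linear Multi-Agent Systems with Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how many connected components the consensus region of an observer-type protocol can have, in the worst case over real discrete-time agents and gains. For agents with $n$ states and $q\le n$ outputs, a standard argument allows at most $nq$ intervals on the real axis. Directed topologies involve the whole complex plane, where the count is shown to be of strictly larger order. Agents and gains are constructed with $\Omega(nq^2)$ components, which is cubic in $n$ when $q=n$. Even with one output, $\Omega(n2^{\alpha(n)})$ components occur, where $\alpha$ is the inverse Ackermann function, so no linear bound holds. These lower bounds do not reach the general upper bound $O(n^2q^2)$. Finally, for single-output agents of any dimension, at most $2+4r/(1-r^2)$ components contain a point with convergence factor at most $r<1$, and this is sharp up to a constant factor.

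## 1. Introduction

Consensus and synchronization of identical linear agents can be decided by locating the eigenvalues of the network in a region determined by the agent and the protocol [1, 2]. In [1], Li, Duan and Chen introduce this region for discrete-time observer-type protocols. They give an example with two real intervals, in which adding or deleting one link destroys consensus. They also note that, for directed topologies, the region may split into several pieces in the complex plane. How far this splitting can go is not addressed there.

Several related counts are known. In [3], continuous-time pencils of order $2(m-1)$ with $m$ stability intervals are constructed. In [4], the stabilizing real gains of a scalar plant of order $n$ are shown to form at most $\lceil n/2\rceil$ intervals. In [5], a quadratic bound is given for the number of root-invariant regions, stable or not, of a polynomial with one complex gain. To the author's knowledge, published examples with one real or complex parameter have only linearly many stable components.

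The present paper studies the largest number $\kappa(n,q)$ of components for agents with $n$ states and $q$ outputs. It is proved that, for an absolute constant $c>0$ and all $1\le q\le n$,

$$
c\,n\max\{q^2,\,2^{\alpha(n)}\}\le\kappa(n,q)\le(2nq-1)^2. \tag{1}
$$

The lower bound is the main result. It shows that $\kappa(n,q)/(nq)\to\infty$ as $n\to\infty$, uniformly in $q$, although the observer gain has only $nq$ entries. For one output, the maximal number of components that offer a prescribed convergence factor is also determined up to a constant.

The constructions borrow ideas from other subjects. The multi-output example crosses two fans of lines, as in Wilmshurst's harmonic polynomials with many zeros [6]. The single-output example follows the double induction for Davenport–Schinzel sequences of order four due to Agarwal, Sharir and Shor [7]; see also [8]. It inserts small copies of one arrangement into another, as do the segment constructions of Wiernik and Sharir and of Shor [9, Chapter 7].

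Section 2 fixes the setting, and Section 3 gives the upper bounds. Multi-output and single-output agents are treated in Sections 4 and 5. Convergence factors are considered in Section 6, and conclusions are drawn in Section 7.

## 2. Notations and Preliminaries

The spectral radius is denoted by $\rho$, and $\mathrm i=\sqrt{-1}$. The $m$-fold iterate of a function $g$ is written $g^{(m)}$. Define

$$
\mathrm{Ack}_1(m)=2m,\qquad \mathrm{Ack}_{j+1}(m)=\mathrm{Ack}_j^{(m)}(1),\qquad \alpha(n)=\min\{j:\mathrm{Ack}_j(j)\ge n\}.
$$

The function $\alpha$ tends to infinity, though very slowly.

The following first-order perturbation formula is standard.

**Lemma 2.1** ([10, Chapter II]). *Let $M_0,M_1$ be matrices depending continuously on a parameter in a compact set. Let a fixed number $\zeta$ be a semisimple eigenvalue of $M_0$ of constant multiplicity, with continuous right and left eigenvector matrices $V,W$ satisfying $WV=I$. Then the eigenvalues of $M_0+\varepsilon M_1$ near $\zeta$ are $\zeta+\varepsilon\mu+o(\varepsilon)$, uniformly in the parameter, where $\mu$ runs over the eigenvalues of $WM_1V$.*

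### 2.1. Problem Formulation

The agents and the protocol of [1] are

$$
\begin{aligned}
x_i^+&=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad u_i=Kv_i,\\
v_i^+&=(A+BK)v_i+L\sum_j d_{ij}\big(C(v_i-v_j)-(y_i-y_j)\big).
\end{aligned}\tag{2}
$$

Here $x_i\in\mathbf R^n$, $y_i\in\mathbf R^q$, and $\mathcal D=(d_{ij})$ is the row-stochastic matrix, with positive diagonal, of a directed graph containing a spanning tree. The matrix $A+BK$ is assumed to be Schur stable.

**Definition 2.2.** The *consensus region* is

$$
\mathcal S=\{\sigma\in\mathbf C:\rho(M(\sigma))<1\},\qquad M(\sigma)=A+(1-\sigma)LC.
$$

The number $\rho(M(\sigma))$ is the *convergence factor* at $\sigma$. For $1\le q\le n$, $\kappa(n,q)$ is the maximal number of connected components of $\mathcal S$ over all real $A,L,C$ of these dimensions.

By the decomposition in [1], the agent and protocol states synchronize from all initial conditions exactly when every eigenvalue of $\mathcal D$ other than $1$ lies in $\mathcal S$.

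Every real pencil $X+\sigma YZ$ with $Y\in\mathbf R^{n\times q}$ and $Z\in\mathbf R^{q\times n}$ arises in this way: take $A=X+YZ$, $L=-Y$, $C=Z$, $B=I$ and $K=-A$. It therefore suffices to construct pencils. Padding with zeros shows that $\kappa$ is nondecreasing in both arguments.

A *cell* of $\mathcal S$ is a closed Jordan region whose interior meets $\mathcal S$ and whose boundary does not. Cells with disjoint interiors contain different components of $\mathcal S$.

## 3. Upper Bounds for Consensus Regions

The next bounds follow from the usual guardian-map argument [11] and are included for comparison.

**Proposition 1.** *The set $\mathcal S\cap\mathbf R$ consists of at most $nq$ intervals, and $\kappa(n,q)\le(2nq-1)^2$.*

*Proof.* The coefficients of $p(z,\sigma)=\det(zI-M(\sigma))$ have degree at most $q$ in $\sigma$. If all are constant, then $\mathcal S$ is empty or equals $\mathbf C$. Otherwise $\mathcal S$ is bounded, because the coefficients are bounded on $\mathcal S$.

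Let $z_1,\dots,z_n$ be the eigenvalues of $M(\sigma)$, and put

$$
H(\sigma)=\det\big(I-M(\sigma)\otimes\overline{M(\sigma)}\big)=\prod_{j,k}(1-z_j\bar z_k).
$$

This is a real polynomial in $\operatorname{Re}\sigma$ and $\operatorname{Im}\sigma$, positive on $\mathcal S$ and zero on $\partial\mathcal S$. By Landau's inequality, $\prod_j\max\{1,|z_j|\}$ is at most the Euclidean norm of the coefficients of $p$, hence is $O(|\sigma|^q)$. Thus $\deg H\le2nq$.

Each real interval has two endpoints at which $H$ vanishes, and an endpoint shared by two intervals is a multiple zero. This proves the first claim.

Each component of $\mathcal S$ contains a local maximum of $H$. This remains true, for any finite set of components, after adding a small generic linear function to $H$. The critical points are then nondegenerate, and Bézout's theorem allows at most $(2nq-1)^2$ of them. ∎

**Remark 1.** Three agents suffice to exhibit all the components. Rescaling $Y$ places any bounded $\mathcal S$ inside $|\sigma|<1/2$. For such $\sigma$ and $\omega=e^{2\pi\mathrm i/3}$, the weights

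$$
d_{jk}=\tfrac13\big(1+2\operatorname{Re}(\sigma\omega^{j-k})\big)
$$

are positive and give a circulant stochastic matrix with eigenvalues $1,\sigma,\bar\sigma$. Since $\mathcal S$ is symmetric about the real axis, the circulant three-agent weightings that synchronize form a set homeomorphic to $\mathcal S$.

## 4. Networks with Multi-Output Agents

In this section, $2d$ states form a shared chain that generates the powers of $\sigma$. Each further pair of states then imposes a polynomial constraint of degree $2d$.

**Algorithm 1.** Given complex polynomials $P_j(\sigma)=\sum_{k=0}^{2d}p_{jk}\sigma^k$, $j=1,\dots,J$, and $\varepsilon>0$:

1. Choose distinct points $\zeta_1,\dots,\zeta_J$ on the open upper unit semicircle. Put $\zeta_{J+j}=\bar\zeta_j$ and $p_{J+j,k}=\bar p_{jk}$.
2. Let $E$ be the $2d\times2d$ shift, with $Ee_k=e_{k+1}$ for $k<2d$ and $Ee_{2d}=0$. Let $Q$ be the $2J\times2d$ matrix with entries $Q_{jk}=\zeta_j^kp_{jk}$.
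3. Set

$$
M_\varepsilon(\sigma)=
\begin{bmatrix}0&0\\0&\operatorname{diag}\big(\zeta_j(1+\varepsilon p_{j0})\big)\end{bmatrix}
+\sigma\begin{bmatrix}E\\ \varepsilon Q\end{bmatrix}
\begin{bmatrix}I_{2d}&e_1&\cdots&e_1\end{bmatrix}.
$$

**Proposition 2.** *The pencil $M_\varepsilon$ is similar, by a constant matrix, to a real pencil with $2d+2J$ states and $2d$ outputs. Let*

$$
\Phi(\sigma)=\max_{1\le j\le J}\max\{\operatorname{Re}P_j(\sigma),\operatorname{Re}P_j(\bar\sigma)\}.
$$

*On any compact set where $\Phi\ne0$, the numbers $\rho(M_\varepsilon(\sigma))-1$ and $\Phi(\sigma)$ have the same sign for all small $\varepsilon>0$.*

*Proof.* The last $2J$ coordinates occur in conjugate pairs. Passing to real and imaginary parts makes the constant term and both factors real.

At $\varepsilon=0$ the matrix is block upper triangular, with $2d$ zero eigenvalues and the simple eigenvalues $\zeta_j$. For $\zeta_j$, the left eigenvector is $(0,e_j^T)$ and the right eigenvector is $(\xi,e_j)$, where

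$$
\xi+e_1=(I-\sigma E/\zeta_j)^{-1}e_1=\sum_{k=1}^{2d}(\sigma/\zeta_j)^{k-1}e_k.
$$

By Lemma 2.1, the perturbed eigenvalue is

$$
\zeta_j\Big(1+\varepsilon\sum_{k=0}^{2d}p_{jk}\sigma^k+o(\varepsilon)\Big).
$$

Taking moduli gives $\rho(M_\varepsilon(\sigma))=1+\varepsilon\Phi(\sigma)+o(\varepsilon)$, uniformly on compact sets. ∎

**Theorem 4.1.** *For every odd positive integer $d$ with $2d\le q\le n$,*

$$
\kappa(n,q)\ge d(d-1)\lfloor n/2-d\rfloor.
$$

*In particular, $\kappa(n,n)\ge(1/54-o(1))n^3$.*

*Proof.* Put $J=\lfloor n/2-d\rfloor$, and assume $J\ge1$ and $d\ge3$. Apply Algorithm 1 with $P_j(\sigma)=-(\sigma-j\Lambda-\mathrm i)^{2d}$, where $\Lambda>0$ is chosen below. Then

$$
\Phi(\sigma)=\max_j\phi(\sigma-j\Lambda),\qquad
\phi(w)=\max\{-\operatorname{Re}(w-\mathrm i)^{2d},\,-\operatorname{Re}(w+\mathrm i)^{2d}\}.
$$

The map $w\mapsto(\theta_1,\theta_2)=(\arg(w-\mathrm i),\arg(w+\mathrm i))$ is a homeomorphism from the open right half-plane onto the triangle $-\pi/2<\theta_1<\theta_2<\pi/2$. This triangle contains the disjoint squares

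$$
\Big|\theta_1-\frac{k\pi}d\Big|\le\frac{\pi}{3d},\qquad
\Big|\theta_2-\frac{l\pi}d\Big|\le\frac{\pi}{3d},
$$

for integers $-(d-1)/2\le k<l\le(d-1)/2$.

At the center of a square, $\cos2d\theta_1=\cos2d\theta_2=1$, so $\phi<0$. On its boundary one of these cosines equals $-1/2$, so $\phi>0$. Since $\phi(-w)=\phi(w)$, one obtains $d(d-1)$ disjoint compact Jordan regions, each with $\phi<0$ at an interior point and $\phi>0$ on the boundary.

Translate these regions by $j\Lambda$, $j=1,\dots,J$. For large $\Lambda$ the translates are disjoint. On the $j$-th group and for $j'\ne j$, the arguments of $\sigma-j'\Lambda\pm\mathrm i$ tend uniformly to multiples of $\pi$ as $\Lambda\to\infty$. Hence $\phi(\sigma-j'\Lambda)<0$ there for large $\Lambda$.

Thus $\Phi$ is negative at all the chosen interior points and positive on all the boundaries. By Proposition 2, these regions are $d(d-1)J$ disjoint cells for small $\varepsilon$. The last assertion follows by taking $d=n/3+O(1)$. ∎

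**Example 1.** For $n=100$ and $q=66$, the choice $d=33$ gives at least $17952$ components. By Proposition 1, no agent of this size has more than $6600$ real intervals.

## 5. Networks with Single-Output Agents

For one output, the cells are obtained from the gaps between two families of quartic curves. These families are built first, and are then realized by a pencil of rank one.

A *floor* is the graph of a real quartic polynomial with negative leading coefficient. A *ceiling* is one with positive leading coefficient. A *frame* is a coordinate system $(u,h)$ on the $(x,y)$-plane of the form

$$
x=x_0+tu,\qquad y=\ell(x)+t^2h,
$$

with $t\neq0$ and $\ell$ affine. Such changes of coordinates form a group. They preserve floors, ceilings, the relation "below", and the quadratic coefficient of a parabola.

Given $U>0$, the *box* of a frame is $\{|u|\le U,\ |h|\le U\}$. For $a'<a$, define the *zone*

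$$
\mathcal W(U;a',a)=\{|u|>U,\ a'u^2<h<au^2\}.
$$

Comparison of leading terms gives two facts, valid for all large $R$:

- The zone $\mathcal W(R;a',a)$ lies above any given floor.
- If $[a',a]\subset(b',b)$, then $\mathcal W(R;a',a)$ lies in the zone $\mathcal W(U;b',b)$ of any other given frame.

Finally, define

$$
f(0,m)=f(k,0)=1,\qquad f(k,m)=2f(k,m-1)\,f\big(k-1,f(k,m-1)\big). \tag{3}
$$

**Lemma 5.1.** *Let $k,m\ge0$, $U>0$, $a_0>a_1>\dots>a_{m+1}$ and $b_1,\dots,b_m\in\mathbf R$. There are $f(k,m)$ frames and a finite list of floors, with $m$ floors attached to each frame and each floor attached to exactly $2^k$ frames, such that in every frame:*

- *(a) the $j$-th attached floor differs from $a_ju^2+b_j$ by a polynomial whose coefficients have modulus less than $1/U$;*
- *(b) every floor not attached to the frame passes strictly below its box;*
- *(c) the boxes of all other frames lie in $\mathcal W(U;a_{m+1},a_0)$.*

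*Proof.* For $m=0$, take one frame and no floors. For $k=0$, take one frame and the floors $a_ju^2+b_j-u^4/(2U)$. Now let $k,m\ge1$, and use induction on $k$ and, for fixed $k$, on $m$.

Choose $a'\in(a_m,a_{m-1})$. Increasing $U$ only strengthens the claim, so assume $|b_m|<\min\{U,(a'-a_m)U^2\}$.

*Step 1: the inner arrangement.* Apply the case $(k,m-1)$ with the numbers $a_0,\dots,a_{m-1},a'$ and $b_1,\dots,b_{m-1}$. It gives $F=f(k,m-1)$ frames in the $(x,y)$-plane. Let

$$
\pi_i(x)=a_mx^2+\beta_ix+c_i
$$

be the parabola that reads $a_mu^2+b_m$ in frame $i$. It meets box $i$. By (c) and the choice of $U$, it passes strictly below every other box. Hence $\pi_i-\pi_{i'}$ changes sign whenever $i\ne i'$, and the $\beta_i$ are distinct.

Choose $\gamma>0$ with $[a_m-2\gamma,a_m+2\gamma]\subset(a_{m+1},a_0)$. Fix $R$ so large that the zone

$$
\mathcal W_0=\mathcal W(R;a_m-2\gamma,a_m+2\gamma),
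$$

taken in the coordinates $(x,y)$, lies above all inner floors and inside $\mathcal W(U;a_{m+1},a_0)$ for every inner frame.

*Step 2: doubling.* Place two mirror copies of the inner arrangement in a plane with coordinates $(v,w)$, by the changes of frame

$$
v=\pm(\Lambda+x),\qquad w=y+a_m(2\Lambda x+\Lambda^2).
$$

Both satisfy $w-a_mv^2=y-a_mx^2$. The even parabola

$$
T_i(v)=a_mv^2+\beta_i\frac{v^2-\Lambda^2}{2\Lambda}+c_i
$$

therefore reads $\pi_i(x)+\beta_ix^2/(2\Lambda)$ in *both* copies. Fix $\Lambda$ so large that:

1. $|\beta_i|/(2\Lambda)<\gamma$ for all $i$.
2. In each copy, $T_i$ satisfies the estimate in (a) for $j=m$ in frame $i$, and passes strictly below the other boxes of that copy.
3. The boxes of each copy lie in the zone $\mathcal W_0$ of the other.

The third condition can be met because, seen from one copy, the boxes of the other satisfy $x=-2\Lambda+O(1)$ and $y-a_mx^2=O(1)$.

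*Step 3: the outer arrangement.* Choose $U^*$ so large that:

- the box $\{|v|,|w|\le U^*\}$ contains the boxes of both copies;
- the zone $\mathcal W(U^*;a_m-\gamma,a_m+\gamma)$ in the coordinates $(v,w)$ lies in the zone $\mathcal W_0$ of each copy;
- condition 2 remains true when $T_i$ is replaced by any quartic whose coefficients are within $1/U^*$ of those of $T_i$.

The $T_i$ are even parabolas with distinct quadratic coefficients in $(a_m-\gamma,a_m+\gamma)$. After ordering them, the case $(k-1,F)$ applies to them, with extreme numbers $a_m\pm\gamma$ and with $U^*$ in place of $U$.

Insert the doubled inner arrangement into every resulting outer frame, using $(v,w)$ as the coordinates of that frame. In each copy, attach to frame $i$, as its $m$-th floor, the outer floor that approximates $T_i$. Keep all floors and discard the outer frames.

*Step 4: verification.* There are $2Ff(k-1,F)=f(k,m)$ frames. Inner floors are still attached to $2^k$ frames, and outer floors are now attached to $2\cdot2^{k-1}$. Property (a) holds by construction.

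Fix a copy. Every box outside it lies in its zone $\mathcal W_0$. For the mirror copy this is condition 3, and for the remaining copies it follows from outer property (c) and the choice of $U^*$. Together with inner property (c), this proves (c). It also shows that inner floors pass below all boxes of other copies.

Within their own copy, inner floors satisfy (b) by induction. An outer floor attached to the surrounding outer frame satisfies (b) by condition 2. Any other outer floor passes below the whole surrounding outer box. This proves (b). ∎

Given floors and ceilings, call a point *free* if it is strictly above every floor and strictly below every ceiling. Call it *forbidden* if it is strictly below some floor or strictly above some ceiling. A *pocket* is a closed rectangle with a free interior point and an entirely forbidden boundary.

**Lemma 5.2.** *Let $k\ge0$, $t\ge1$ be integers, and let $F=f(k,2^k)$. There is a family of $2tF$ floors and ceilings with at least $2^ktF$ pockets having disjoint interiors.*

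*Proof.* Apply Lemma 5.1 with $m=2^k$, extreme numbers $2m+1$ and $0$, and the parabolas

$$
2ju^2-j^2+\tfrac18=u^4+\tfrac18-(u^2-j)^2,\qquad j=m,\dots,1.
$$

There are $F$ frames and $Fm/2^k=F$ floors. In each frame add the ceiling $h=u^4$, and take $U$ large.

At each of the $2m$ abscissae $u=\pm\sqrt j$, an attached floor exceeds this ceiling. The whole vertical line is therefore forbidden.

Between two consecutive such lines, choose $u=0$ or a value with $u^2=j+\frac12$, and put $h=u^4-\frac1{16}$. This point lies in the box and below the ceiling of the frame. It is above all floors by (a) and (b). It is below every other ceiling by (c), since $h<(2m+1)u^2<u^4$ in the zone of that ceiling's frame. So the point is free.

Cutting the strips sufficiently high and low gives $2m-1\ge2^k$ pockets per frame. Strips from different frames are disjoint by (c).

For $t>1$, use $t$ widely separated horizontal translates of this family. Free points stay free, because floors tend to $-\infty$ and ceilings to $+\infty$. ∎

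**Proposition 3.** *If a family of $J$ floors and ceilings has $\nu$ pockets with disjoint interiors, then $\kappa(10J,1)\ge\nu$.*

*Proof.* Translate the family so that all pockets lie in $x>0$. Let its polynomials be $c_1,\dots,c_J$, and put $\iota_j=1$ for a floor and $\iota_j=-1$ for a ceiling.

*Step 1: one pencil for each curve.* Consider the linear map sending a real polynomial $g$ of degree at most four to the even part of $g(s)(1-s)^4$. If this even part vanishes, then

$$
g(s)(1-s)^4=-g(-s)(1+s)^4,
$$

so $g=b(1+s)^4$ for a constant $b$. The product $b(1-s^2)^4$ is then even, which forces $b=0$. By dimension, the map is onto the even polynomials of degree at most eight. Hence there are real $g_j$ of degree at most four with

$$
\operatorname{Re}\frac{g_j(\mathrm i\omega)}{(1+\mathrm i\omega)^4}=\frac{c_j(\omega^2)}{(1+\omega^2)^4},\qquad\omega\in\mathbf R.
$$

For $\delta>0$, define

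$$
\chi_j(s,\sigma)=(s+\iota_j\sigma)(s+1)^4-\iota_j\delta g_j(s),\qquad
\Psi(x,y)=\frac{\delta y}{(1+x)^4}+\mathrm i\sqrt x.
$$

The map $\Psi$ is a homeomorphism from $\{x>0\}$ onto the upper half-plane. At $\sigma=\Psi(x,y)$, four roots of $\chi_j$ tend to $-1$ as $\delta\to0$. The fifth tends to the simple root $-\iota_j\mathrm i\sqrt x$ and satisfies

$$
\operatorname{Re}s=\iota_j\delta\,\frac{c_j(x)-y}{(1+x)^4}+O(\delta^2),
$$

uniformly on compact sets.

Choose one free point in each pocket and fix $\delta$ small. At the images of these points, all roots of all $\chi_j$ have negative real part. At each point of the images of the pocket boundaries, some root has positive real part.

Each $\chi_j$ is monic of degree five in $s$ and affine in $\sigma$. Its companion matrix is thus a real pencil $X_j+\sigma Y_jZ_j$, with a column $Y_j$ and a row $Z_j$.

*Step 2: merging at rank one.* The blocks are separated by frequency, a device also used in [12]. Choose distinct $\zeta_j$ on the open upper unit semicircle, and put

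$$
\Theta=\bigoplus_j(\zeta_jI_5\oplus\bar\zeta_jI_5),\qquad X=\bigoplus_j(X_j\oplus X_j).
$$

Let $Y$ be the column formed from $Y_1,Y_1,\dots,Y_J,Y_J$, and let $Z$ be the corresponding row. The pencil

$$
M_\varepsilon(\sigma)=\Theta\big(I+\varepsilon(X+\sigma YZ)\big)
$$

has $10J$ states and one output. It becomes real on passing to real and imaginary parts in each pair of blocks.

By Lemma 2.1, its eigenvalues are $\zeta_j(1+\varepsilon s+o(\varepsilon))$ and $\bar\zeta_j(1+\varepsilon s+o(\varepsilon))$, where $s$ runs over the roots of $\chi_j(\cdot,\sigma)$. By compactness, for small $\varepsilon>0$ the images of the pockets under $\Psi$ are cells with disjoint interiors. ∎

**Theorem 5.3.** *For every $k\ge0$ and $n\ge20f(k,2^k)$, one has $\kappa(n,1)\ge2^kn/40$. Consequently, there is an absolute constant $c>0$ such that*

$$
\kappa(n,1)\ge c\,n\,2^{\alpha(n)}\qquad\text{for all }n\ge1.
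$$

*Proof.* Put $F=f(k,2^k)$ and $t=\lfloor n/(20F)\rfloor\ge n/(40F)$. The first claim follows from Lemma 5.2 and Proposition 3.

To estimate $F$, let $G_k(m)=2mf(k,m)$. By (3), $f(k+1,m)=G_k^{(m)}(1)$. The claim is that

$$
G_k(m)+3\le\mathrm{Ack}_{k+3}(m+3). \tag{4}
$$

This is clear for $k=0$. If it holds for $k$, iteration gives $f(k+1,m)+3\le y$, where $y=\mathrm{Ack}_{k+3}^{(m)}(4)\ge\max\{m,4\}$. Since $4=\mathrm{Ack}_{k+3}^{(2)}(1)$,

$$
G_{k+1}(m)+3\le2y^2\le\mathrm{Ack}_{k+3}(y)=\mathrm{Ack}_{k+4}(m+3).
$$

This proves (4). For $k\ge4$ it follows that

$$
20f(k,2^k)\le G_k(2^k)\le\mathrm{Ack}_{k+3}(2^k+3)\le\mathrm{Ack}_{k+4}(k+4),
$$

where the last step uses $2^k+3\le\mathrm{Ack}_{k+4}(k+3)$.

Thus $k=\alpha(n)-5$ is admissible when $\alpha(n)\ge9$. For the remaining finitely many $n$, use $\kappa(n,1)\ge1$ and decrease $c$. ∎

**Corollary 1.** *The bounds (1) hold for all $1\le q\le n$.*

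*Proof.* In view of Proposition 1 and Theorem 5.3, only the term $nq^2$ with $q\ge9$ remains. In Theorem 4.1, take the largest odd $d\le q/3$. Then $d\ge\max\{3,q/5\}$ and $\lfloor n/2-d\rfloor\ge n/12$. ∎

**Remark 2.** In the setting of [5], Theorem 5.3 gives real polynomials $a,b$ with $\deg b<\deg a=n$ for which the complex gains $\sigma$ making $a+\sigma b$ Schur stable form superlinearly many regions. The linear bound for real gains in [4] therefore has no complex analogue.

## 6. Components with a Prescribed Convergence Factor

In the preceding examples, the convergence factors at the chosen points are close to one. For a single output, most components of a highly fragmented region must be slow.

**Theorem 6.1.** *Let $q=1$ and $0<r<1$. Whatever the dimension $n$, the number of components of $\mathcal S$ containing a point with $\rho(M(\sigma))\le r$ is at most*

$$
2+\frac{4r}{1-r^2}.
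$$

*Conversely, there is an absolute constant $c>0$ such that, for all large $m$, some real single-output pencil of dimension $m+1$ has $m$ components that each contain a point with $\rho(M(\sigma))\le e^{-c/m}$. Hence the maximal number over all dimensions is $\Theta(1/(1-r))$.*

*Proof.* *Upper bound.* Let $\sigma_1,\dots,\sigma_\nu$, with $\nu\ge3$, be such points in different components. Write $\det(zI-M(\sigma))=a(z)+\sigma b(z)$.

The rational function $\varphi=-a/b$ maps the disk $\{|z|>r\}\cup\{\infty\}$ into the punctured sphere

$$
\Omega=(\mathbf C\cup\{\infty\})\setminus\{\sigma_1,\dots,\sigma_\nu\}.
$$

Give both surfaces their complete metrics of curvature $-1$. By Gauss–Bonnet, $\Omega$ has area $2\pi(\nu-2)$. By Schwarz–Pick, the curve $\Gamma=\varphi(\{|z|=1\})$ has length at most $4\pi r/(1-r^2)$.

The set $\Gamma$ is a finite connected graph, so its faces on the sphere are disks. It contains $\partial\mathcal S$, so each face contains at most one $\sigma_j$. Each face, with its puncture removed if it has one, therefore lifts isometrically to the upper half-plane or to its quotient by $w\mapsto w+1$.

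On these surfaces the form $d(\operatorname{Re}w)/\operatorname{Im}w$ has norm one, and its differential is the area form. By Stokes' theorem, the area of a face is at most its perimeter; a puncture contributes nothing, since the horocycles around it have lengths tending to zero. Summing over the faces counts each edge twice, so

$$
2\pi(\nu-2)\le\frac{8\pi r}{1-r^2}.
$$

*Lower bound.* For a small constant $\tau>0$, take the companion pencil of

$$
p(z,\sigma)=(z-\sigma)(z^m-1+\tau)-\frac{10\tau}{m}z.
$$

Its spectral radius is unchanged when $\sigma$ is multiplied by an $m$-th root of unity. With $z=e^{s/m}$ and $\sigma=e^{\lambda/m}$, the function $mp$ converges locally uniformly, as $m\to\infty$, to

$$
G(s,\lambda)=(s-\lambda)(e^s-1+\tau)-10\tau.
$$

This limit is unchanged when $2\pi\mathrm i$ is added to both variables.

For small $\tau$, $G(\cdot,\lambda)$ has a zero with $\operatorname{Re}s>0$ at every boundary point of the rectangle $-5\le\operatorname{Re}\lambda\le1$, $0\le\operatorname{Im}\lambda\le2\pi$:

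- On the bottom side, $G(0,\lambda)=-\tau(\lambda+10)<0$, so there is a positive real zero. Periodicity covers the top side.
- On the right side, there is a zero $s=\lambda+O(\tau)$.
- For $\lambda=-5+\mathrm iy$ with $|y|\le\pi$, there is a zero $s=\tau(-1-10/\lambda)+O(\tau^2)$. Its real part is positive because $50>25+\pi^2$. Periodicity covers the rest of the left side.

By Hurwitz's theorem and compactness, the image of this boundary under $\lambda\mapsto e^{\lambda/m}$ avoids $\mathcal S$ for large $m$.

Now put $\sigma_0=e^{(-1+\mathrm i\pi)/m}$, and suppose that $p(z,\sigma_0)=0$ with $|z|^m\ge e^{-\tau/100}$. Then $m|1-\sigma_0/z|\ge1/3$, and

$$
z^m=1+\tau\Big(-1+\frac{10}{m(1-\sigma_0/z)}\Big).
$$

Hence $z=\omega(1+O(\tau/m))$ for an $m$-th root of unity $\omega$, and

$$
\log|z|^m=\tau\Big(-1+\frac{10}{m}\operatorname{Re}\frac1{1-\sigma_0/\omega}\Big)+O(\tau^2),
$$

with constants independent of $m$.

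The real part is largest when $\arg(\sigma_0/\omega)=\pm\pi/m$. In that case the bracket tends to $-1+10/(1+\pi^2)<-0.07$. For small fixed $\tau$ and large $m$, this contradicts the assumption on $z$.

Thus $\rho(M(\sigma_0))\le e^{-\tau/(100m)}$. The image of the rectangle and its rotations are $m$ cells with disjoint interiors, each containing such a point. ∎

## 7. Conclusions

The disconnectedness observed in [1] can be far greater in the complex plane than on the real axis. The number of components can be cubic in the state dimension, and it can be superlinear even with one output. For single-output agents of unrestricted dimension, the maximal number of components offering a convergence factor at most $r$ is of order $1/(1-r)$. The exact order of $\kappa(n,q)$ has not been determined: a factor of up to order $n$ separates the two sides of (1).
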